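# Optimal Deterministic Tracking of Stiff Primal-Dual Flows With Finite Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note asks how closely agents that each send $B$ bits per unit time can follow the whole trajectory of the distributed primal-dual flow. The local costs are convex with $m$-Lipschitz gradients, where $m=\infty$ admits nonsmooth costs and local constraints. Under metric subregularity and bounded initial data, we construct an encoding–decoding scheme that, for large $B$, converges linearly and stays at all times within**
$$O\big(\min\{mB^{-3},\ m^{1/2}B^{-5/2},\ B^{-5/3}\}\big)$$
**of the unquantized flow, with a constant independent of $m$. No deterministic scheme improves on this order, on any connected graph, provided that the dimension is at least three, $m\ge3$, and the allowed subregularity constant exceeds a threshold set by the graph. In this setting the optimal order for nonsmooth costs is $5/3$, whereas holding exact samples gives only first order.**

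***Index Terms*—Communication complexity, distributed convex optimization, primal-dual flow, quantized communication, trajectory tracking.**

## I. INTRODUCTION

The primal-dual flow [2], [3], [4] is a standard continuous-time method for minimizing a sum of costs held by networked agents. When it drives a physical system, its transient matters as well as its limit. Digital links carry finitely many bits per unit time, so the agents can only approximate this transient.

Limited communication has mostly been studied through the accuracy of the final iterate [5], [6], [7], [9]. In discrete time, error compensation also lets a quantized gradient method follow its unquantized iterates [8]. In continuous time, periodic real-valued communication was analyzed in [10]. Chen, Liang, Li, and Cheng [1] quantized the primal-dual flow with a zero-order hold, proved linear convergence under metric subregularity, and related the rate to the bandwidth. Their simulations suggest that the quantized trajectory stays near the unquantized one, but their theorems do not quantify how near.

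We ask for the smallest such deviation that a given bandwidth permits. The closest results we know come from co-simulation, where extrapolated inputs and integral corrections give higher-order accuracy for coupled differential equations [11]. Those results use real-valued messages, and their constants grow with the Lipschitz constant. For nonsmooth subgradient flows, the implicit Euler method has optimal order one [13], [14]. To our knowledge, neither the optimal order per bit nor its dependence on the stiffness $m$ has been determined. The contributions are as follows.

1) We give a scheme with tracking error $O(\Lambda(B,m))$ on the infinite horizon, where
$$\Lambda(B,m)=\min\{mB^{-3},\ m^{1/2}B^{-5/2},\ B^{-5/3}\}.\tag{1}$$
It converges linearly to an exact solution. Unlike in [1], the sampling period and the guaranteed rate depend on the costs only through the subregularity constant and a bound on the initial data.

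2) We prove a matching lower bound for all deterministic schemes, under the restrictions in the abstract. It allows interaction, unlimited computation, and full knowledge of one's own cost.

3) Together, these bounds locate two transitions, at $m\asymp B$ and $m\asymp B^{5/3}$. Beyond the second, further stiffness costs nothing.

Several tools are borrowed. Feeding back the integrated error is the principle of sigma-delta modulation [12] and of balance correction [11]. The Lyapunov function is adapted from [4], [1]. Our regularity and smoothing estimates follow ideas in [13], [14], [15]. The counting in the lower bound is a fooling-set argument [16], and inner products have been embedded in quantum dynamics for a similar purpose in [17].

Section II states the problem, and Section III presents the algorithm and both bounds. Section IV gives an example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ the $L^p(0,\infty)$ norm, and $\operatorname{Var}(u;I)$ the total variation of $u$ on $I$. Rounding each entry to a nearest integer is written $\lfloor\cdot\rceil$. A dot denotes the right time derivative.

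## II. PROBLEM FORMULATION

Consider $N\ge2$ agents on a connected undirected graph $\mathcal G$ who minimize $\sum_if_i(y)$ over $y\in\mathbb R^n$. Let $L$ be the Laplacian tensored with $I_n$, with smallest nonzero eigenvalue $\sigma_2$ and largest eigenvalue $\sigma_N$. Agent $i$ holds $z_i=[x_i;\lambda_i]$. With $z=[x;\lambda]$, define
$$\varphi(z)=\sum_{i=1}^Nf_i(x_i),\qquad A=\begin{bmatrix}L&L\\-L&0\end{bmatrix},\qquad F=\partial\varphi+A.$$
Since $\langle Az,z\rangle=x^TLx\ge0$, the map $F$ is monotone. The unquantized flow of [1], with its gain normalized to one, is
$$\dot z^\circ\in-F(z^\circ),\qquad z^\circ(0)=z(0).\tag{2}$$
Its equilibria form the set $Z^*$ of optimal primal-dual pairs. Fix $m\in[1,\infty]$ and $\kappa,M>0$.

*Assumption 1:* Each $f_i$ is closed, proper, and convex. If $m<\infty$, it is differentiable and $\nabla f_i$ is $m$-Lipschitz.

*Assumption 2:* $Z^*\ne\emptyset$, and $d(z,Z^*)\le\kappa\|y\|$ whenever $y\in F(z)$ and $d(z,Z^*)\le2M$.

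*Assumption 3:* Each of $\|z(0)\|$, $d(z(0),Z^*)$, and $d(0,F(z(0)))$ is at most $M$.

Assumption 2 is the metric subregularity of [1] with the neighborhood made explicit. Unless stated otherwise, $C$ and $O(\cdot)$ denote constants that depend only on $\mathcal G,n,\kappa,M$. They never depend on $m$ or $B$.

*Definition 1:* A *scheme* has a list of transmission instants fixed in advance, with repetitions allowed. At each instant, every agent broadcasts a nonempty binary word to its neighbors, and the word arrives immediately. The words and the output $z_i(t)$ of agent $i$ are arbitrary deterministic functions of $f_i$, $z_i(0)$, and the words received so far. The scheme has *bandwidth* $B$ if each agent sends at most $B$ bits in each window $[j,j+1)$, $j=0,1,\dots$. Its *tracking error* is $\sup_{t\ge0}\|z(t)-z^\circ(t)\|$.

We use the following facts from [18, Ch. III]. Let $H$ be maximal monotone, let $w$ be right-continuous with locally bounded variation, and let $z(0)\in\operatorname{dom}H$. Then $\dot z\in w-H(z)$ has a unique locally Lipschitz solution, and $\dot z(t)$ is the least-norm element of $w(t)-H(z(t))$ for every $t$. If $\tilde z$ is a solution with input $\tilde w$, then for $t'\le t$,
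$$\|\dot z(t)\|\le\|\dot z(t')\|+\operatorname{Var}(w;[t',t]),\tag{3}$$
$$\|z(t)-\tilde z(t)\|\le\|z(t')-\tilde z(t')\|+\int_{t'}^t\|w-\tilde w\|.\tag{4}$$
If $H=\partial\varphi$, then $\varphi(z(t))$ is locally absolutely continuous, with derivative $\langle w-\dot z,\dot z\rangle$ almost everywhere.

Set $r=1/(16\kappa+16\sigma_N\kappa^2)$. Call a right-continuous input $u$ *admissible* on $[0,\bar t)$ if, for all $t<\bar t$ and all integers $j\ge0$,
$$\|u(t)\|\le rMe^{-rt},\qquad\operatorname{Var}\big(u;[j,j+1]\cap[0,\bar t)\big)\le rMe^{-rj}.\tag{5}$$
The next lemma is proved in Appendix A.

*Lemma 1:* Under Assumptions 1–3, let $\dot z\in u-F(z)$ with $u$ admissible on $[0,\bar t)$. Then $\|\dot z(t)\|\le Ce^{-rt}$ on $[0,\bar t)$. If $\bar t=\infty$, then $\|z(t)-z_\infty\|\le Ce^{-rt}$ for some $z_\infty\in Z^*$.

## III. MAIN RESULT

We describe the algorithm in Section III-A, bound its tracking error in Section III-B, and prove the matching lower bound in Section III-C.

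### A. Algorithm Design

Let $1/T$ be a positive integer, and set
$$t_k=kT,\qquad\mu=\min\{1,mT\},\qquad l_k=\sqrt{T\mu}\,e^{-rt_k}.$$
The formulas below are stacked over the agents, and agent $i$ evaluates the $i$th block.

*1) Quantized Communication Step:* Each agent and its neighbors maintain a common copy $q_i(t)$ of $z_i(t)$. Write $e=z-q$ and $E(t)=\int_0^te$.

*i) Encoder:* Let $v_k=(z(t_k)-z(t_{k-1}))/T$ for $k\ge1$, and let $v_0=\dot z(0)$. Starting from $\hat z_{-1}=\hat v_{-1}=0$, the agents send at time $t_k$ the integer vectors
$$\alpha_k=\left\lfloor\frac{z(t_k)+E(t_k)/T-\hat z_{k-1}-T\hat v_{k-1}}{Tl_k}\right\rceil,\qquad\beta_k=\left\lfloor\frac{v_k-\hat v_{k-1}}{l_k}\right\rceil.\tag{6}$$
An integer $y$ is sent with at most $3+2\log_2(1+|y|)$ bits by the Elias code [19]. At time zero, $\alpha_0$ is sent first. This fixes $q(0)$, so that each agent can compute its block of $v_0$ from (8) below.

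*ii) Decoder:* For $t_k\le t<t_{k+1}$,
$$\hat z_k=\hat z_{k-1}+T\hat v_{k-1}+Tl_k\alpha_k,\qquad\hat v_k=\hat v_{k-1}+l_k\beta_k,\qquad q(t)=\hat z_k+(t-t_k)\hat v_k.\tag{7}$$

*2) State Update Step:* As in [1], the agents integrate
$$\dot z\in-\partial\varphi(z)-Aq,\qquad\text{that is,}\qquad\dot z\in-F(z)+Ae.\tag{8}$$

*Remark 1:* The term $E(t_k)/T$ in (6) cancels the accumulated error within one period. Variable-length words are used because the velocity of a nonsmooth flow can jump. The next lemma shows that such bursts are rare on average.

### B. Tracking Analysis

The following lemma is proved in Appendix B.

*Lemma 2:* Under Assumptions 1–3, there is $T_0=T_0(\mathcal G,n,\kappa,M)>0$ such that, for $T\le T_0$, the scheme (6)–(8) has bandwidth $C/T$, the input $Ae$ is admissible on $[0,\infty)$, and
$$\|E\|_\infty\le C\mu T^2,\qquad\|E\|_1+\|E\|_2\le C\sqrt\mu\,T^{5/2}.\tag{9}$$

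To convert (9) into a state error, let $z^*=\lim_{t\to\infty}z^\circ(t)$, which exists by Lemma 1. Put $g=\varphi+\langle Az^*,\cdot\rangle$, so that $F(z)=\partial g(z)+A(z-z^*)$. For a smooth convex function $\tilde g$, consider
$$\dot y=-\nabla\tilde g(y)-A(y-z^*)+u,\qquad y(0)=z(0).\tag{10}$$
The Moreau envelope $g_\tau(y)=\min_z\{g(z)+\|z-y\|^2/(2\tau)\}$ is convex and has a $\tau^{-1}$-Lipschitz gradient. The next two lemmas are proved in Appendix C.

*Lemma 3:* If $\nabla\tilde g$ is $\nu$-Lipschitz, then the solutions of (10) with $u=Ae$ and $u=0$ differ by at most $C(\|E\|_\infty+\|E\|_1+\sqrt\nu\|E\|_2)$.

*Lemma 4:* Under Assumptions 1–3, let $u$ be admissible on $[0,\infty)$, let $\dot z\in u-F(z)$, and put $\Delta=\sup_t\|z-z^\circ\|$. Let $y$ solve (10) with $\tilde g=g_\tau$. If $\tau\le1/C$, then $\|z-y\|\le C(\tau+\sqrt\tau\Delta)$ on $[0,\tau^{-1/2}]$.

**Theorem 1:** There is $B_0=B_0(\mathcal G,n,\kappa,M)$ with the following property. For every $m\in[1,\infty]$ and $B\ge B_0$, there is a period $T$ for which, on every problem satisfying Assumptions 1–3, the scheme (6)–(8) has bandwidth $B$ and

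i) $\|z(t)-z_\infty\|\le Ce^{-rt}$ for some $z_\infty\in Z^*$;

ii) $\sup_{t\ge0}\|z(t)-z^\circ(t)\|\le C\Lambda(B,m)$.

*Proof:* Take $1/T=\lfloor B/C\rfloor$, with $C$ from Lemma 2. Lemmas 1 and 2 give the bandwidth and i). Let $\Delta$ be the tracking error, which is finite by (4).

If $m<\infty$, apply Lemma 3 with $\tilde g=g$. Since $\mu T^2\le\sqrt{m\mu}\,T^{5/2}$, (9) gives
$$\Delta\le C\sqrt{m\mu}\,T^{5/2}=C\min\{mT^3,\ m^{1/2}T^{5/2}\}.$$

For arbitrary $m$, let $y$ and $y^\circ$ solve (10) with $\tilde g=g_\tau$ and inputs $Ae$ and $0$. Lemma 4 bounds $z-y$ and $z^\circ-y^\circ$ on $[0,\tau^{-1/2}]$, and Lemma 3 bounds $y-y^\circ$. After time $\tau^{-1/2}$, (4) and (5) allow $\|z-z^\circ\|$ to grow by at most $Me^{-r/\sqrt\tau}\le C\tau$. Hence
$$\Delta\le C\big(\tau+\sqrt\tau\,\Delta+T^2+\tau^{-1/2}T^{5/2}\big).$$
Choose $\tau=T^{5/3}$. For large $B_0$, the term $C\sqrt\tau\Delta$ is absorbed on the left, and $\Delta\le CT^{5/3}$. ∎

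### C. Bandwidth Analysis

The exponent $5/3$ arose from balancing two error terms. We now show that it belongs to the problem itself.

**Theorem 2:** There is $\kappa_0=\kappa_0(\mathcal G)$ such that the following holds for $n\ge3$, $m\in[3,\infty]$, $\kappa\ge\kappa_0$, $M>0$, and $B\ge1$. Every scheme with bandwidth $B$ has tracking error at least $c_1\Lambda(B,m)$ on some problem satisfying Assumptions 1–3, where $c_1=c_1(\mathcal G,n,M)>0$.

The proof uses costs for which the flow computes an inner product. Fix adjacent agents $S$ and $R$. The construction is given in Appendix D.

*Lemma 5:* Let $n\ge3$. There are constants $c,c_2\in(0,1)$, depending only on $\mathcal G$ and $n$, and $\kappa_0(\mathcal G)$ with the following property. Let $K\ge1$ be an integer, $h=c/(K+1)$, and $1\le\nu\le h^{-5/3}$. Then there are problems $P(a,b)$, indexed by $a,b\in\{\pm1\}^K$, such that

i) $z(0)=0$, $f_S$ depends only on $a$, $f_R$ depends only on $b$, and all other costs are fixed;

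ii) Assumptions 1–3 hold with $m=3\nu$, $\kappa=\kappa_0$, and $M=\sqrt N$;

iii) if $\langle a,b\rangle\le K/2$, then the values of $x_R^\circ(c)$ in $P(a,b)$ and $P(b,b)$ differ by at least $c_2\min\{\nu h^3,\nu^{1/2}h^{5/2}\}$.

*Proof of Theorem 2:* Replacing each $f_i$ by $s^2f_i(\cdot/s)$ multiplies the trajectory and $M$ by $s$, and leaves $m$ and $\kappa_0$ unchanged. We may therefore assume $M=\sqrt N$. Take $K=\lceil12NB\rceil$ and $\nu=\min\{m/3,h^{-5/3}\}$.

There are at most $4^B$ sequences of nonempty words with total length at most $B$. The whole network therefore has at most $4^{NB}$ transcripts on $[0,1)$, and one of them is shared by at least $2^K4^{-NB}$ of the problems $P(a,a)$. Fix one of these, $P(b,b)$.

By Hoeffding's inequality, at most $2^Ke^{-K/8}<2^K4^{-NB}$ vectors $a$ satisfy $\langle a,b\rangle>K/2$. Hence some $P(a,a)$ with $\langle a,b\rangle\le K/2$ has the same transcript as $P(b,b)$.

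By induction over the transmissions, $P(a,b)$ also has this transcript. Indeed, $S$ acts as in $P(a,a)$, and every other agent acts as in $P(b,b)$. Thus $R$ outputs the same state at time $c$ in $P(a,b)$ and $P(b,b)$. By Lemma 5, one of the two errors is at least
$$\tfrac{c_2}{2}\min\{\nu h^3,\nu^{1/2}h^{5/2}\}=\tfrac{c_2}{2}\min\{mh^3/3,\ (m/3)^{1/2}h^{5/2},\ h^{5/3}\}.$$
Since $h\ge c/(14NB)$, the claim follows. ∎

*Remark 2:* The costs in Lemma 5 are strongly convex, and their common minimizer is known to all agents in advance. The lower bound is therefore a cost of the transient alone.

*Remark 3:* Appendix B shows that all transmitted integers are $O(T^{-2})$. If words of fixed length are required, as in [1], Theorem 1 holds with $B/\log B$ in place of $B$ in ii). Theorem 2 applies unchanged.

## IV. EXAMPLE

We compare the scheme with the zero-order hold used in [1]. Take two agents with zero costs and $Az(0)\ne0$. Even if exact samples are held, $z(t_k)=(I-TA)^kz(0)$. With $1/T$ an integer,
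$$z(1)-z^\circ(1)=-\tfrac T2A^2e^{-A}z(0)+O(T^2).$$
The leading term is nonzero because $A$ is diagonalizable. Each sample costs at least one bit, so tracking to accuracy $\epsilon$ in this way takes $B=\Omega(1/\epsilon)$.

In the setting of Theorem 2 and for small $\epsilon$, the least bandwidth that guarantees accuracy $\epsilon$ is as follows, up to constant factors.

| Stiffness | Least bandwidth |
|---|---|
| $3\le m\le\epsilon^{-1/2}$ | $m^{1/3}\epsilon^{-1/3}$ |
| $\epsilon^{-1/2}\le m\le\epsilon^{-1}$ | $m^{1/5}\epsilon^{-2/5}$ |
| $\epsilon^{-1}\le m\le\infty$ | $\epsilon^{-3/5}$ |

## V. CONCLUSION

For dimension at least three and the parameter ranges of Theorems 1 and 2, the optimal deterministic tracking error of the primal-dual flow has order (1). We have not determined the optimal order for $n\le2$ or for randomized schemes. The constants are also not optimized in $\mathcal G$, $n$, or $\kappa$, and $\kappa$ can itself be large when the costs are stiff at the solution.

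## APPENDIX

### A. Proof of Lemma 1

Write $d=d(z,Z^*)$. By (4) and (5), $d\le2M$, so Assumption 2 applies to $y=u-\dot z\in F(z)$. Let $f^*$ be the optimal value, and define
$$W=\varphi(z)-f^*+\lambda^TLx+\tfrac12x^TLx,\qquad V=W+\sigma_Nd^2.$$
Let $[x^*;\lambda^*]$ be the projection of $z$ onto $Z^*$. Then $Lx^*=0$, and $-L\lambda^*$ is a subgradient of $\sum_if_i$ at $x^*$. Hence
$$W\ge(\lambda-\lambda^*)^TL(x-x^*)\ge-\sigma_Nd^2/2.$$
Also, $W$ is convex in $x$, vanishes at $x=x^*$, and has the primal block of $y$ as a subgradient. This gives $W\le\|y\|d$, and therefore
$$\sigma_Nd^2/2\le V\le(\kappa+\sigma_N\kappa^2)\|y\|^2.$$
The dual block of $y$ is $-Lx$. Almost everywhere,
$$\dot W\le-\|y\|^2+2\|Lx\|^2+\|y\|\|u\|,\qquad\tfrac{d}{dt}d^2\le-2x^TLx+2d\|u\|.$$
Using $\|Lx\|^2\le\sigma_Nx^TLx$ and $d\le\kappa\|y\|$, we obtain
$$\dot V\le-\tfrac12\|y\|^2+C\|u\|^2\le-\tfrac14\|y\|^2-4rV+C\|u\|^2.$$
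Since $V(0)\le C$, it follows that $V\le Ce^{-2rt}$ and $\int_{t-1}^t\|\dot z\|^2\le Ce^{-2rt}$ for $t\ge1$. Averaging (3) over $t'\in[t-1,t]$ gives $\|\dot z(t)\|\le Ce^{-rt}$. For $t<1$, use (3) with $t'=0$. If $\bar t=\infty$, then $z$ converges at the stated rate, and its limit lies in $Z^*$ because $V\to0$. ∎

### B. Proof of Lemma 2

Let $\bar t$ be the supremum of the times up to which $u=Ae$ is admissible. Since $\|e(0)\|\le CTl_0$, we have $\bar t>0$ for small $T$. Consider only indices with $t_k\le\bar t$, and restrict all integrals to $[0,\bar t)$. With $I_k=[t_k,t_{k+1})$ and $\omega_{-1}=\omega_{-2}=0$, put
$$\omega_k^2=\frac1T\int_{I_k}\|\dot z-v_k\|^2,\qquad\rho_k=\omega_k+\omega_{k-1}+\omega_{k-2}+l_k.$$
The symbol $\sum^{(j)}$ denotes a sum over the indices with $t_k\in[j,j+1)$.

*Step 1: Coding errors.* By (6) and (7), for $t\in I_k$ with $t\le\bar t$,
$$e(t)=-E(t_k)/T+\int_{t_k}^t(\dot z-v_k)+O(Tl_k).$$
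On integrating over $I_k$, the first term cancels $E(t_k)$. Thus $\|E(t_{k+1})\|\le CT^2(\omega_k+l_k)$, and on $I_k$,
$$\|e\|\le CT(\omega_k+\omega_{k-1}+l_k),\qquad\|E\|\le CT^2\rho_k.\tag{11}$$
The jump of $e$ at $t_k$ is therefore at most $CT\rho_k$. Its variation inside $I_k$ obeys the same bound, because $\dot e=\dot z-v_k+O(l_k)$.

For $k\ge1$, the jump equals $-Tl_k\alpha_k$. Moreover, $\|v_k-v_{k-1}\|\le\omega_{k-1}$, since $v_k$ is the mean of $\dot z$ on $I_{k-1}$. Hence
$$\|\alpha_k\|+\|\beta_k\|\le C\rho_k/l_k,\qquad k\ge1.\tag{12}$$

*Step 2: Regularity.* We claim that
$$\rho_k\le C\mu e^{-rt_k},\qquad\textstyle\sum^{(j)}\rho_k^2\le C\mu e^{-2rj}.\tag{13}$$
The terms $l_k$ satisfy these bounds because $T\le\mu$, so it suffices to treat $\omega_k$.

By Lemma 1, the speed $s=\|\dot z\|$ is at most $Ce^{-rt}$, and thus $\rho_k\le Ce^{-rt_k}$. Let $J_k=[t_{k-1},t_{k+1}]\cap[0,\bar t)$. By Step 1, $w=-Aq=u-Az$ has variation at most $CTe^{-rt_k}$ on $J_k$. By (3), applied to $\dot z\in w-\partial\varphi(z)$, the function $s(t)-\operatorname{Var}(w;[0,t])$ is nonincreasing. Consequently,
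$$\textstyle\sum^{(j)}\operatorname{Var}(s;J_k)\le Ce^{-rj}.\tag{14}$$

Let $t'$ be the left endpoint of $J_k$, let $v=\dot z(t')$, and let $p=w-\dot z\in\partial\varphi(z)$. The definition of $v_k$ gives
$$\omega_k^2\le\frac2T\int_{J_k}\|\dot z-v\|^2.$$
By the chain rule and convexity, $\int_{J_k}\langle p-p(t'),\dot z\rangle\ge0$. Therefore
$$\int_{J_k}\langle\dot z-v,\dot z\rangle\le\int_{J_k}\langle w-w(t'),\dot z\rangle\le CT^2e^{-2rt_k}.$$
Since $\|\dot z-v\|^2=2\langle\dot z-v,\dot z\rangle+s(t')^2-s^2$, we get
$$\omega_k^2\le Ce^{-rt_k}\operatorname{Var}(s;J_k)+CTe^{-2rt_k}.$$
Together with (14), this proves (13) when $\mu=1$.

Now let $\mu=mT<1$. Then $p=\nabla\varphi(z)$ satisfies $\|\dot p\|\le ms$ and, by cocoercivity, $\|\dot p\|^2\le m\langle\dot p,\dot z\rangle$ almost everywhere. Between samples, $\langle\dot p,\dot z\rangle=\langle\dot w,\dot z\rangle-s\dot s$. Thus (14) yields $\sum^{(j)}\int_{J_k}\|\dot p\|^2\le Cme^{-2rj}$. On $J_k$,
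$$\|\dot z-v\|\le\int_{J_k}\|\dot p\|+CTe^{-rt_k}.$$
The pointwise bound on $\dot p$ gives the first part of (13). The Cauchy–Schwarz inequality gives the second.

*Step 3: Closing the loop.* By Step 1 and (13), on $[0,\bar t]$ we have $\|u\|\le CTe^{-rt}$, and the variation of $u$ on $[j,j+1]$ is at most $C\sqrt Te^{-rj}$. For $T\le T_0$, these are at most half the bounds in (5). If $\bar t$ were finite, right-continuity would extend admissibility beyond it. Hence $\bar t=\infty$.

By (11) and (13), $\|E\|_\infty\le C\mu T^2$ and $\int_j^{j+1}\|E\|^2\le C\mu T^5e^{-2rj}$. Summing over $j$ gives (9).

Finally, (13) gives $\sum^{(j)}(\rho_k/l_k)^2\le C/T$. By (12) and the Cauchy–Schwarz inequality, the words with $k\ge1$ use at most $C/T$ bits per window. The entries of $\alpha_0$ and $\beta_0$ are $O(T^{-2})$ and add only $O(\log(1/T))$ bits. ∎

### C. Proofs of Lemmas 3 and 4

*Lemma 3:* Call the two solutions $y$ and $y^\circ$. Put $U=AE$, $\xi=y-y^\circ-U$, and $\pi=\nabla\tilde g(y)-\nabla\tilde g(y^\circ)$. Then $\xi(0)=0$ and $\dot\xi=-\pi-A\xi-AU$. Cocoercivity gives
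$$\tfrac12\tfrac d{dt}\|\xi\|^2\le-\|\pi\|^2/\nu+\langle\pi,U\rangle+\|AU\|\|\xi\|\le\tfrac\nu4\|U\|^2+\|AU\|\|\xi\|.$$
Integration yields $\|\xi\|_\infty\le C(\sqrt\nu\|U\|_2+\|U\|_1)$, which proves the lemma. ∎

*Lemma 4:* Put $\xi=z-y$ and
$$w=u-A(z-z^*),\qquad p=w-\dot z\in\partial g(z),\qquad\pi=\nabla g_\tau(y)\in\partial g(y-\tau\pi).$$
By (4), (5), and Lemma 1,
$$\Delta\le M,\qquad\|w\|+\|p\|\le C(e^{-rt}+\Delta),\qquad\operatorname{Var}(w;[0,\infty))\le C.$$
We have $\dot\xi=-(p-\pi)-A\xi$, and monotonicity gives $\langle p-\pi,\xi+\tau\pi\rangle\ge0$. Hence
$$\tfrac d{dt}\|\xi\|^2\le2\tau\langle p-\pi,\pi\rangle=\tau\big(\|p\|^2-\|\pi\|^2-\|p-\pi\|^2\big).$$
Let $\Gamma=g_\tau(y)-g(z)$. Since $\dot y=w-\pi+A\xi$, the chain rule gives
$$\|p\|^2-\|\pi\|^2=\dot\Gamma-\langle\dot\xi,w\rangle-\langle A\xi,w+p\rangle+\langle p-\pi,A\xi\rangle.$$
Combining the last two displays,
$$\tfrac d{dt}\|\xi\|^2\le\tau\big(\dot\Gamma-\langle\dot\xi,w\rangle-\langle A\xi,w+p\rangle+\tfrac14\|A\xi\|^2\big).$$

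The definition of $g_\tau$ gives $\Gamma\le\|\xi\|^2/(2\tau)$ and $\Gamma(0)\ge-\tau\|p(0)\|^2/2$. Let $D$ be the maximum of $\|\xi\|$ on $[0,\tau^{-1/2}]$. Integrating, with integration by parts for $\langle\dot\xi,w\rangle$, we obtain
$$\tfrac12D^2\le C\tau^2+C\tau D(1+\tau^{-1/2}\Delta)+C\sqrt\tau D^2.$$
For small $\tau$, this implies $D\le C(\tau+\sqrt\tau\Delta)$. ∎

### D. Proof of Lemma 5

In this appendix, $C$ depends only on $\mathcal G$, $n$, and three fixed smooth functions introduced below. It does not depend on $c$, which is chosen small at the end. The first coordinate will serve as a clock. Agent $S$ oscillates in the second coordinate, and the cost of $R$ converts this oscillation into a drift in the third.

*Step 1: The costs.* Put
$$\mu=\min\{1,\nu h\},\qquad\varepsilon=c\sqrt\mu\,h^{3/2},\qquad\theta=ch\sqrt\nu,\qquad\delta=\varepsilon\theta.$$
Then $\theta/\mu\le c$ and $\delta\le\varepsilon\le h$. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$, and define
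$$W_a(t)=\sum_{k=0}^{K-1}a_k\chi(t/h-k),\qquad\xi=\varepsilon W_a,\qquad\eta=\theta W_b,\qquad\gamma=\xi+\xi'/\nu,$$
$$\mathbf t=(\sin\eta,\cos\eta),\qquad\mathbf n=(\cos\eta,-\sin\eta),\qquad\mathbf p=\mathbf n+(\eta'/\nu)\mathbf t.$$
Since $1+1/(\nu h)\le2/\mu$, the $k$th derivatives of $\gamma$ and $\mathbf p-(1,0)$, for $k\le2$, are bounded by $C\varepsilon h^{-k}/\mu$ and $C\theta h^{-k}/\mu$, respectively.

Fix a smooth compactly supported $\varsigma$ with $\varsigma(s)=s$ on $[-1,1]$. For $y\in\mathbb R^n$ with $\|y\|\le1/2$, set $\tau(y)=-\ln(1-y_1)$ and
$$G_S(y)=y_2-\gamma(\tau(y)),$$
$$G_R(y)=y_2+h\big\langle\mathbf p(\tau(y))-(1,0),\ (\varsigma(y_2/h),\varsigma(y_3/h))\big\rangle.$$
Let $P_S=\sqrt{h\mu}$ and $P_R=\mu/\sqrt\nu$. Both are at most $\sqrt h\le\sqrt c$. Let $\mathbf e_p$ be the $p$th unit vector. For $i\in\{S,R\}$, the derivative bounds give $|G_i|\le C$ and
$$\|\nabla G_i-\mathbf e_2\|\le Cc,\qquad P_i\|\nabla^2G_i\|\le Cc,\qquad P_i|\partial_1G_i|\le Cch.\tag{15}$$

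Let $\psi_i$ be the Huber function with $\psi_i(0)=0$ whose derivative is $\nu s$ clipped to $[-P_i,P_i]$. Fix a smooth cutoff $\varpi:\mathbb R^n\to[0,1]$ that equals one on $\|y\|\le1/4$ and is supported in $\|y\|<1/2$. Define
$$f_i(y)=\tfrac12\|y\|^2-y_1+\varpi(y)\psi_i(G_i(y)),$$
where the last term is omitted for $i\notin\{S,R\}$. With $z(0)=0$, property i) holds.

*Step 2: The assumptions.* By (15), almost everywhere,
$$\nabla^2f_i=I+\varpi\psi_i''\,\nabla G_i\nabla G_i^T+O(\sqrt c).$$
For small $c$, each $f_i$ is therefore $\frac12$-strongly convex with a $3\nu$-Lipschitz gradient.

The last term of $f_i$ has gradient $O(\sqrt c)$ and vanishes when $\|y-\mathbf e_1\|\le1/2$. Hence $\|\nabla f_i(y)\|\le2\|y-\mathbf e_1\|$, and $Z^*=\{x^*\}\times\ker L$ with $x^*=\mathbf 1\otimes\mathbf e_1$. For any $z$, with projection $[x^*;\lambda^*]$ and distance $d$ to $Z^*$,
$$\tfrac12\|x-x^*\|^2\le\|F(z)\|d,\qquad\sigma_2\|\lambda-\lambda^*\|\le\|F(z)\|+(2+\sigma_N)\|x-x^*\|.$$
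These inequalities give $d\le\kappa_0\|F(z)\|$ with $\kappa_0$ depending only on $\mathcal G$. Since $G_i(0)=0$, we also have $\|F(0)\|=d(0,Z^*)=\sqrt N$. This proves ii).

*Step 3: The clocks.* Consider (2) on $[0,c]$, and drop the superscript $\circ$. By (3), $\|z\|\le c\sqrt N\le1/4$, so $\varpi=1$ along the trajectory. Let $Z_p\in\mathbb R^{2N}$ collect the $p$th coordinates of all $x_i$ and $\lambda_i$.

By (15), the Huber terms contribute $O(ch)$ to the equation for $Z_1$. Without them, this equation is linear and has the solution $x_{i,1}=1-e^{-t}$, $\lambda_{i,1}=0$. Thus $\tau_i(t)=\tau(x_i(t))$ satisfies
$$|\dot\tau_i-1|\le Cch,\qquad|\tau_i-t|\le Cc^2h.\tag{16}$$
From now on, $\xi$ is evaluated at $\tau_S$, while $\eta,\mathbf t,\mathbf n,\mathbf p$ are evaluated at $\tau_R$.

*Step 4: A priori bounds.* Put $\zeta=x_{S,2}-\xi$. Consider the following conditions, which hold strictly at time zero.

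- The variable $\zeta$ and all entries of $Z_2$ other than $x_{S,2}$ are at most $\varepsilon$ in absolute value.
- All entries of $Z_3$ are at most $\delta$ in absolute value.
- $\nu|G_i|\le P_i$ for $i\in\{S,R\}$.

We show that, as long as they hold, each improves by a factor $Cc$. For small $c$, continuity then gives the improved bounds on all of $[0,c]$.

Under these conditions, the linear terms in the equations for $Z_2$ and $Z_3$ are $O(\varepsilon)$ and $O(\delta)$, respectively. Only $x_{S,2}$, $x_{R,2}$, and $x_{R,3}$ have additional terms. All other entries of $Z_2$ and $Z_3$ are thus $O(c\varepsilon)$ and $O(c\delta)$.

For agent $S$, we have $\nu G_S=\nu\zeta-\xi'$. By (16),
$$\dot\zeta=-\nu\zeta+(1-\dot\tau_S)\xi'+O(\varepsilon)=-\nu\zeta+O(\varepsilon).$$
Therefore $|\zeta|\le C\varepsilon\min\{c,1/\nu\}$ and $\nu|G_S|\le C\varepsilon/h=CcP_S$.

For agent $R$, put $Y=(x_{R,2},x_{R,3})$, $\Psi=\langle\mathbf t,Y\rangle$, and $\Phi=\langle\mathbf n,Y\rangle$. Both entries of $Y$ are at most $h$ in absolute value, so
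$$G_R=\Phi+(\eta'/\nu)\Psi,\qquad\dot Y=-\nu G_R\,\mathbf p+\iota,$$
where $\iota=(\iota_2,\iota_3)$ collects the linear terms. Using $\mathbf t'=\eta'\mathbf n$ and $\mathbf n'=-\eta'\mathbf t$, we obtain
$$\dot\Psi=(\dot\tau_R-1)\eta'\Phi-(\eta'^2/\nu)\Psi+\iota_2\sin\eta+\iota_3\cos\eta,\tag{17}$$
$$\dot\Phi=-\nu\Phi-(1+\dot\tau_R)\eta'\Psi+\langle\mathbf n,\iota\rangle.\tag{18}$$
Here $|\Phi|\le C\varepsilon$, $|\Psi|\le C\delta$, and $|\eta'|\le C\theta/h=Cc\sqrt\nu$.

The first two terms on the right of (17) are $O(c\delta)$, and the other two are $O(\delta)$. Hence $|\Psi|\le Cc\delta$. Equation (18) gives
$$|\Phi|\le C\varepsilon\min\{c,1/\nu\}+C\delta/\sqrt\nu\le Cc\varepsilon.$$
It follows that $x_{R,2}=O(c\varepsilon)$ and $x_{R,3}=O(c\delta)$. Finally,
$$\frac{\nu|G_R|}{P_R}\le C\,\frac{\varepsilon+\sqrt\nu\,\delta}{P_R}=Cc\sqrt{\frac{\nu h^3}\mu}+Cc^2\sqrt{\frac{\nu^3h^5}\mu}\le Cc.$$
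The last inequality uses the restriction $\nu\le h^{-5/3}$. All the conditions have now improved.

*Step 5: The inner product.* Since $S$ is adjacent to $R$, the improved bounds give $\iota_2=\xi+O(c\varepsilon)$ and $\iota_3=O(c\delta)$. By (16) and (17),
$$\dot\Psi=\delta W_a(t)W_b(t)+O(c\delta).$$
At $t=c$ we have $\tau_R>Kh$, so $\eta=0$ and $\Psi=x_{R,3}$. Integration yields
$$x_{R,3}(c)=c\delta\left(\frac{\langle a,b\rangle}{K+1}\int\chi^2+O(c)\right).$$
If $\langle a,b\rangle\le K/2$ and $c$ is small, the values for $P(b,b)$ and $P(a,b)$ differ by at least $\frac18c\delta\int\chi^2$. Since $\delta=c^2\min\{\nu h^3,\nu^{1/2}h^{5/2}\}$, this proves iii). ∎
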